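# A direct derivation of the bias function of Eta-Boost.M for multi-class mislabeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Takenouchi, Eguchi, Murata and Kanamori that determines the bias function of Eta-Boost.M. The original proof differentiates the constant volume condition and integrates the resulting system of partial differential equations. We observe that one shift of the unknown turns the condition itself into the equation $we^w=Q$. We also prove the Bayes optimality of the loss without differentiating the bias function, so that the whole derivation of the mislabeling model is self-contained.

## 1 Introduction

One way to make boosting resistant to wrong labels is to choose a loss function whose minimizer corresponds to a model of label noise. For two classes, Copas [1] studied noise of constant probability, and $\eta$-Boost [2] allows the probability to depend on the feature vector. Takenouchi, Eguchi, Murata and Kanamori [3] obtained a multi-class method, Eta-Boost.M, by imposing a constant volume condition on the $U$-loss of [4]. Their main theorem [3, Theorem 4] expresses the resulting bias function in closed form. Combined with their description of the minimizer [3, Theorem 2], it shows that the modeled probability of mislabeling is largest where classification is hardest. Related multi-class losses are studied in [5, 6].

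The proof in [3] starts from the gradient of the implicitly defined bias. It derives a differential equation for an auxiliary variable in each coordinate, separates variables, reconciles the functions of integration, and imposes an initial condition. Only then does it reach a scalar equation to be inverted. In this paper we remove all of these steps, because that scalar equation is a rearrangement of the constant volume condition. The proof in [3] is the only earlier proof of the formula known to us; of [5, 6] we have seen only abstracts.

The tools are not new. Reducing an equation with one linear and one exponential term to $we^w=Q$ is the classical use of the Lambert $W$ function [7]. Up to signs, the constant volume condition is the constant utility equation of Chen and Pennock [8] for market makers. They relate it to a differential system and solve it for exponential utility, which corresponds to $\eta=0$ below. The theorems are those of [3], and our contribution is the shorter route to them.

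Section 2 fixes the notation, and Section 3 describes the minimizer of the loss. The main theorem is Theorem 2 in Section 4. Its proof uses only the definitions and the identity (1).

## 2 Logistic model and mislabeling

### 2.1 Notation

Let $x\in\mathcal X$ be a feature vector with density $q(x)$, and let $p(y|x)$ be the conditional probability of a label $y\in\mathcal Y=\{1,\dots,G\}$. A discriminant function is a measurable real function $H(x,y)$. It is *Bayes optimal* if $H(x,\cdot)$ and $p(\cdot|x)$ have the same maximizers for $q$-almost every $x$. When $x$ is fixed, we write $H_y=H(x,y)$ and $p_y=p(y|x)$. We also put

$$
\bar H=\frac1G\sum_y H_y,\qquad
p_{0,H}(y|x)=\frac{e^{H_y}}{\sum_{y'}e^{H_{y'}}}.
$$

Let $d$ be the Kullback-Leibler divergence between the uniform distribution $p_U$ and the logistic model $p_{0,H}$. By definition,

$$
d=d_{\mathcal Y}\bigl(p_U,p_{0,H}(\cdot|x)\bigr)
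=\frac1G\sum_y\log\frac{1/G}{p_{0,H}(y|x)}
=\log\Bigl(\frac1G\sum_y e^{H_y}\Bigr)-\bar H. \tag{1}
$$

The inequality of arithmetic and geometric means gives $d\ge0$, with equality exactly when $p_{0,H}(\cdot|x)=p_U$.

### 2.2 Model of mislabeling

Suppose that a label drawn from $p_{0,H}$ is replaced by each of the other $G-1$ labels with probability $\delta(x)$. The observed label then has the distribution

$$
\bigl(1-(G-1)\delta(x)\bigr)p_{0,H}(y|x)+\delta(x)\sum_{y'\ne y}p_{0,H}(y'|x)
=\bigl(1-G\delta(x)\bigr)p_{0,H}(y|x)+\delta(x). \tag{2}
$$

## 3 $U$-loss under the constant volume condition

Let $U$ be a differentiable function on $\mathbb R$ whose derivative $u$ is positive and strictly increasing. The *constant volume condition* defines the bias $b=b_H(x)$ by

$$
\sum_y U(H_y-b)=C. \tag{3}
$$

As $b$ increases, the left-hand side decreases continuously and strictly from $\infty$ to $G\inf U$. Thus (3) is solvable exactly when $C>G\inf U$, which we assume, and the solution is unique. It is measurable in $x$, since $b_H<t$ is equivalent to $\sum_yU(H_y-t)<C$. The $U$-loss is

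$$
\begin{aligned}
L_U(H)&=\int_{\mathcal X}q(x)\sum_y\bigl\{U(H_y-b_H)-p_y(H_y-b_H)\bigr\}\,dx\\
&=\int_{\mathcal X}q(x)\Bigl\{C+b_H-\sum_yp_yH_y\Bigr\}\,dx.
\end{aligned} \tag{4}
$$

By a minimizer we mean a discriminant function at which $L_U$ attains a finite minimum.

**Theorem 1** ([3, Theorem 2]). *Every minimizer $H^*$ of (4) satisfies*

$$
p(y|x)=\frac{u\bigl(H^*(x,y)-b_{H^*}(x)\bigr)}{\sum_{y'}u\bigl(H^*(x,y')-b_{H^*}(x)\bigr)} \tag{5}
$$

*for all $y$ and $q$-almost every $x$. In particular, $H^*$ is Bayes optimal.*

*Proof.* Put $z_y=H^*_y-b_{H^*}$. For a label $j$ and a real number $s$, let

$$
H^s_y=z_y+s\bigl(I(y=j)-p_j\bigr),
$$

where $I$ is the indicator function. The perturbation has mean zero under $p$, so replacing $H^*$ by $H^s$ changes the last bracket in (4) by exactly $b_{H^s}$. Hence $b_{H^s}\ge0$ almost everywhere, since otherwise making the replacement on $\{x: b_{H^s}(x)<0\}$ would lower the loss. As $U$ is increasing,

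$$
\sum_yU(H^s_y)\ \ge\ \sum_yU(H^s_y-b_{H^s})=C=\sum_yU(H^0_y).
$$

Outside one null set, the inequality between the two ends holds for all $j$ and all rational $s$, and so for all real $s$ by continuity. The derivative of the left end therefore vanishes at $s=0$:

$$
u(z_j)-p_j\sum_yu(z_y)=0.
$$

This is (5). Bayes optimality follows because $u$ is strictly increasing. $\square$

The direction $I(y=j)-p_j$ also appears in [8, Section 3.2], where it is the payoff from buying one share of outcome $j$ at price $p_j$.

## 4 Bias function of the Eta-loss

Eta-Boost.M corresponds to the choice

$$
U_\eta(z)=(1-\eta)e^z+\eta z,\qquad C=GU_\eta(0)=G(1-\eta),\qquad 0\le\eta<1.
$$

For $\eta>0$ we write $a=(1-\eta)/\eta$. The function $k(w)=we^w$ is nonpositive for $w\le0$ and is an increasing bijection of $(0,\infty)$ onto itself. Hence for $Q>0$ the equation $k(w)=Q$ has exactly one real solution, which we denote by $K(Q)$.

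### 4.1 Closed form of the bias

**Theorem 2** ([3, Theorem 4]). *For $U=U_\eta$ and $C=GU_\eta(0)$, the unique solution of (3) is, for every $H$ and $x$,*

$$
b_H(x)=
\begin{cases}
\displaystyle\log\frac1G+\log\sum_y e^{H_y}, & \eta=0,\\[3mm]
\displaystyle\bar H-\frac{1-\eta}{\eta}+K\bigl(Q(H)\bigr), & 0<\eta<1,
\end{cases} \tag{6}
$$

*where*

$$
Q(H)=k(a)\,\frac1G\sum_y e^{H_y-\bar H}
=k(a)\exp\bigl\{d_{\mathcal Y}(p_U,p_{0,H}(\cdot|x))\bigr\}. \tag{7}
$$

*Proof.* By (1), the two expressions in (7) agree, and condition (3) divided by $G$ reads

$$
(1-\eta)\,e^{d+\bar H-b}+\eta(\bar H-b)=1-\eta.
$$

For $\eta=0$ this says $b=\bar H+d$, which is the first case of (6). For $\eta>0$, divide by $\eta$ and put $w=b-\bar H+a$. The condition becomes

$$
a\,e^{d+a-w}=w,\qquad\text{that is,}\qquad we^w=k(a)e^d=Q(H). \tag{8}
$$

It holds if and only if $w=K(Q(H))$, which is the second case. $\square$

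**Remark 1.** In the text of [3] available to us, equation (37) has $-1/\eta$ in place of $-(1-\eta)/\eta$, and the second line of (38) has $a$ in place of $k(a)$. These are misprints, since either would give $b\ne0$ at $H=0$. Formulas (6) and (7) are the ones obtained in equation (48) of [3] and used in its equation (50).

**Remark 2.** The theorem in [3] presents (6) as the solution of the system

$$
\frac{\partial b}{\partial H_y}=\frac{u(H_y-b)}{\sum_{y'}u(H_{y'}-b)}\quad(y\in\mathcal Y),
\qquad b(0,\dots,0)=0. \tag{9}
$$

This formulation also follows. For a differentiable function $b$ on $\mathbb R^G$, the chain rule shows that the differential equations in (9) hold exactly when $\sum_yU(H_y-b)$ is constant. The initial condition says that the constant is $GU(0)$. The function (6) is differentiable because $k'>0$ on $(0,\infty)$, so it is the unique solution of (9) for $U=U_\eta$. This also explains why the integration in [3] can be omitted: it recovers the condition that was differentiated.

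### 4.2 The resulting probability of mislabeling

The variable $w$ in (8) also gives the mislabeling model.

**Corollary 1** ([3, equations (49)–(51)]). *Let $0<\eta<1$, and let $H^*$ be a minimizer of (4) with $U=U_\eta$ and $C=GU_\eta(0)$. For $q$-almost every $x$, the distribution $p(\cdot|x)$ equals (2) with $H=H^*$ and*

$$
\delta(x)=\frac{1}{G\bigl\{1+K\bigl(k(a)e^{d}\bigr)\bigr\}},
\qquad d=d_{\mathcal Y}\bigl(p_U,p_{0,H^*}(\cdot|x)\bigr). \tag{10}
$$

*This probability decreases strictly in $d$ and tends to $0$ as $d\to\infty$. It is at most $\eta/G$, with equality exactly when $p_{0,H^*}(\cdot|x)=p_U$.*

*Proof.* Take $H=H^*$. By (1), the first equation in (8) says $a\sum_ye^{H_y-b}=Gw$. Therefore

$$
u(H_y-b)=\eta\bigl(ae^{H_y-b}+1\bigr)=\eta\bigl(Gw\,p_{0,H}(y|x)+1\bigr),
$$

and (5) gives

$$
p(y|x)=\frac{w}{1+w}\,p_{0,H}(y|x)+\frac1{G(1+w)}.
$$

This is (2) with $\delta=1/\{G(1+w)\}$. As $d$ runs from $0$ to $\infty$, the value $w=K(k(a)e^d)$ increases strictly from $a$ to $\infty$. Since $1+a=1/\eta$, the remaining assertions follow. $\square$

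For $\eta=0$, equation (5) gives $p=p_{0,H^*}$, the model without mislabeling.

## 5 Conclusions

For the Eta-loss, the constant volume condition involves the $G$ scores only through $\bar H$ and $d$. The shift $w=b-\bar H+a$ turns it into the equation defining $K$. This proves the formula of [3] for every number of classes and every $0\le\eta<1$, with existence and uniqueness, and without a differential equation. The passage from the loss to the mislabeling model needs only one further derivative, taken along a line.
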